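# Random Residuals and Admissible Forcing Terms in the Newton Method for Nonsmooth Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact Newton method with a constant forcing term, in dimension $n\ge2$, near a solution at which the mapping is semismooth and the weak Jacobian is nonsingular. For piecewise $C^1$ and semialgebraic mappings, and for random residuals whose bounded density depends only on their norm, we find the exact almost sure rate of linear convergence. It differs from the smooth rate by a factor given by a relative entropy and a mean multiplicity. For every semismooth mapping that is one-to-one near the solution, nondifferentiability at the solution is shown to make the rate strictly worse. We deduce a converse of the Dembo–Eisenstat–Steihaug theorem for such mappings. In any residual norm, all forcing terms below one give local convergence if and only if the mapping is differentiable at the solution and its weak Jacobian satisfies a norm inequality. Finally, the results are worked out for two standard test problems.

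**Key Words.** Semismooth equations, weak Jacobians, inexact Newton methods, forcing terms, random residuals, relative entropy.

## 1. Introduction

Consider the system

$$F(x)=0, \tag{1}$$

where $F:R^n\to R^n$ is locally Lipschitz and $n\ge 2$. Such systems come from complementarity problems and are usually solved by the generalized Newton method of Refs. 1–2. Let $D_F$ be the set on which the Jacobian $JF$ exists, and fix any norm $\|\cdot\|_*$ for the residuals. We call $y\in D_F$ an *$\eta$-successor* of $x\in D_F$ if

$$\|F(x)+JF(x)(y-x)\|_*\le\eta\|F(x)\|_* . \tag{2}$$

The inexact Newton method with forcing term $\eta$ moves from a point to one of its $\eta$-successors.

For smooth equations, Dembo, Eisenstat, and Steihaug (Ref. 3) proved that every $\eta<1$ gives local linear convergence to a nonsingular solution, whatever the condition number. For semismooth equations, the general theorems require $\eta$ to be sufficiently small; see Refs. 4–7. The usual estimate asks for $\eta LC<1$, where $L$ is a Lipschitz constant and $C$ bounds the inverse Jacobians. That the smooth range can be lost in particular examples is already known; see Refs. 4–5.

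Xu and Glover (Ref. 8) proposed random residuals $r_k=\eta_k\|F(x_k)\|d_k$ as a device for keeping the iterates in $D_F$. Their convergence theorem makes no use of the randomness and requires $\eta<1/[(2+L)C]$. Yet they solve their first test problem with $\eta=0.5$, which is outside this range. This suggests two questions: (a) If the residual is random at every step, what is the true rate, and which $\eta$ are admissible? (b) Which nonsmooth equations retain the whole range $\eta<1$?

We address both questions at a solution $x^*$ where $F$ is semismooth and the weak Jacobian $WF(x^*)$ is nonsingular. Let $d_k$ have a bounded density depending only on $\|d_k\|_*$, and put $\beta=\exp E\log\|d_k\|_*$. For piecewise $C^1$ and semialgebraic mappings, the exact rate is

$$\rho=\eta\beta\exp[(H-\log m)/n]. \tag{3}$$

Here, $H\ge0$ is a relative entropy, and $m$ is the mean number of solutions of $F'(x^*;y)=b$. The value $\rho=1$, which we leave undecided, separates local convergence from almost sure failure.

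If $F$ is one-to-one near $x^*$, we show that nondifferentiability at $x^*$ makes the rate strictly worse than the smooth rate $\eta\beta$. This needs no structure beyond semismoothness, and it leads to a complete answer to (b) for such mappings. The whole range $\eta<1$ is admissible if and only if $JF(x^*)$ exists and $\|JF(x^*)V^{-1}\|_*\le1$ for all $V\in WF(x^*)$. Otherwise, for some $\eta<1$, the method has cycles arbitrarily close to $x^*$.

Some earlier ideas should be acknowledged. Expressing a growth rate as a relative entropy goes back to Furstenberg (Ref. 9) for random matrix products; see Refs. 10–11 for stochastic flows. In our problem, the matrix is selected by the current direction, and the reference density comes from the area formula for $F'(x^*;\cdot)$. The strict inequality uses the rigidity theorem of Friesecke, James, and Müller (Ref. 12). Stochastic semismooth Newton methods such as that of Ref. 13 are analyzed by bounding the sampling errors, which gives upper estimates of the rate. We know of no earlier exact rate for random residuals at a nondifferentiable solution, and of no converse to Ref. 3.

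Section 2 introduces the iteration and reduces its analysis to one step. Section 3 proves (3), and Section 4 estimates the cost of nondifferentiability. Section 5 contains the converse theorem. Section 6 treats examples, including both test problems of Ref. 8.

## 2. Directional Derivative and Random Newton Iteration

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\|\cdot\|$ and $\|\cdot\|_*$ also denote the induced matrix norms. The unit balls of these two norms are $B_n$ and $K$, and $\sigma$ is the uniform probability on the Euclidean unit sphere $\Sigma$. The weak Jacobian $WF(x^*)$ consists of all limits of $JF(x)$ as $x\to x^*$ in $D_F$.

**Assumption 2.1.** $F(x^*)=0$, $F$ is semismooth at $x^*$ in the sense of Ref. 1, and all $V\in WF(x^*)$ are nonsingular.

This assumption is in force throughout, and we take $x^*=0$ in the proofs. Put $G=F'(x^*;\cdot)$. By Ref. 1,

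$$F(x)=G(x)+o(\|x\|),\qquad JF(x)x=G(x)+o(\|x\|), \tag{4}$$

the second relation holding for $x\in D_F$. Fix $L>\max\|V\|$ and $C>\max\|V^{-1}\|$, with maxima over $WF(x^*)$, and set

$$\kappa=LC,\qquad \mathcal M=\{V:\|V\|\le L,\ \|V^{-1}\|\le C\}.$$

Near $0$, we have $JF(x)\in\mathcal M$ and $\|x\|/C\le\|F(x)\|\le L\|x\|$. The mapping $G$ obeys the last two bounds everywhere and is Lipschitz and positively homogeneous. Thus $JG$ is constant along rays, and $JG(u)u=G(u)$ for $\sigma$-almost every $u$.

The rescalings $F_a(y)=F(ay)/a$ converge to $G$ uniformly on bounded sets as $a\downarrow0$, with bounded Lipschitz constants. By the weak continuity of determinants (Ref. 14, Chapter 8),

$$JF_a\rightharpoonup JG,\qquad \det JF_a\rightharpoonup\det JG, \tag{5}$$

weak* in $L^\infty$ on bounded sets.

**Definition 2.1.** $F$ is *asymptotically conical* at $x^*$ if $JF_a\to JG$ in measure on bounded sets. It is *coherently oriented* at $x^*$ if all matrices in $WF(x^*)$ have determinants of the same sign.

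In the first case, $JG\in\mathcal M$ almost everywhere. In the second case, (5) shows that $\det JG$ has that sign and $|\det JG|\ge C^{-n}$ almost everywhere.

With $c_K=\operatorname{vol}B_n/\operatorname{vol}K$, define on $\Sigma$

$$p_V(u)=\frac{c_K|\det V|}{\|Vu\|_*^{n}},\qquad m=\int\frac{c_K|\det JG(u)|}{\|G(u)\|_*^{n}}\,d\sigma(u),\qquad q(u)=\frac{c_K|\det JG(u)|}{m\|G(u)\|_*^{n}} .$$

We use $m$ and $q$ only in the two cases of Definition 2.1. Then $m$, $q$, and the $p_V$ with $V\in\mathcal M$ lie between positive constants depending only on $n$, $\kappa$, and $\|\cdot\|_*$.

**Proposition 2.1.**

(a) If $F$ is piecewise $C^1$ or semialgebraic near $x^*$, it is asymptotically conical.

(b) The number $m$ is the mean, over $b\in K$, of the number of solutions of $G(y)=b$. Both $q$ and $p_V$ are probability densities with respect to $\sigma$.

(c) If $F$ is one-to-one near $x^*$, it is coherently oriented and $m=1$.

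**Proof.** (a) Let $F$ be a continuous selection of finitely many $C^1$ mappings $f_i$ with $f_i(0)=0$, and put $A_i=Jf_i(0)$. Almost everywhere on $\{F=f_i\}$ we have $JF=Jf_i$, and almost everywhere on $\{y:G(y)=A_iy\}$ we have $JG=A_i$. Let $a_j\downarrow0$. For fixed $y$ and large $j$, any index $i$ active at $a_jy$ satisfies $A_iy=G(y)$. Hence $JF(a_jy)\to JG(y)$ for almost every $y$.

In the semialgebraic case, for almost every $y$, the function $a\mapsto JF(ay)$ is defined, bounded, and semialgebraic for small $a>0$. It therefore has a limit, which (5) identifies as $JG(y)$.

(b) Polar coordinates give

$$\int_{\{\|G\|_*\le1\}}|\det JG|\,dy=m\operatorname{vol}K .$$

The area formula proves the first claim. Applying it to the linear mapping $V$ gives $\int p_V\,d\sigma=1$.

(c) We use standard properties of the degree (Ref. 15). A one-to-one continuous mapping on a ball has constant local degree $\pm1$. This degree equals the sign of $\det JF(x)$ wherever $JF(x)$ is nonsingular, which proves coherence. By (4), $G$ has the same degree. Since $\det JG$ has constant sign, $G(y)=b$ has exactly one solution for almost every $b$. □

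In particular, (c) applies when the Clarke generalized Jacobian at $x^*$ is nonsingular (Ref. 16, Theorem 7.1.1).

Let $d,d_0,d_1,\dots$ be independent random vectors in $K$ with a common bounded density $\psi$ that depends only on $\|\cdot\|_*$. Put $\beta=\exp E\log\|d\|_*$. For the uniform law on $K$, we have $\beta=e^{-1/n}$.

**Algorithm 2.1.** Random Inexact Newton Method.

Step 0. Choose $\eta>0$ and $x_0\in D_F\setminus\{x^*\}$; set $k=0$.

Step 1. Stop if $F(x_k)=0$ or if $JF(x_k)$ is singular.

Step 2. Solve $JF(x_k)s_k=-F(x_k)+\eta\|F(x_k)\|_*\,d_k$.

Step 3. Put $x_{k+1}=x_k+s_k$, increase $k$ by one, and return to Step 1.

Each new iterate has a density, so it lies in $D_F\setminus\{x^*\}$ almost surely. A stopped run is counted as not converging to $x^*$.

Let $w_V$ be the density of $V^{-1}d$. In polar coordinates, the direction $u$ of $V^{-1}d$ has density $p_V$, and $V^{-1}d=\|d\|_*\,u/\|Vu\|_*$. Consequently,

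$$E\log\|G(V^{-1}d)\|_*=\log\beta+\Phi(V),\qquad \Phi(V)=\int\log\frac{\|G(u)\|_*}{\|Vu\|_*}\,p_V(u)\,d\sigma(u). \tag{6}$$

For a continuous function $h$ on $\mathcal M$ and $x\in D_F\setminus\{0\}$ near $0$, set

$$Y(x)=\log\|F(x)\|_*+h(JF(x)),\qquad \Delta_h(x)=E[Y(x^+)-Y(x)],$$

where $x^+$ is the random iterate following $x$.

**Lemma 2.1.** Uniformly for $x$ near $0$, the increment $Y(x^+)-Y(x)$ is bounded above and has a bounded second moment. If $x_j\to0$ in $D_F\setminus\{0\}$, $JF(x_j)\to V$, and $a_j=\eta\|F(x_j)\|_*$, then

$$\Delta_h(x_j)=\log(\eta\beta)+\Phi(V)-h(V)+\int h(JF_{a_j})\,w_V\,dy+o(1). \tag{7}$$

**Proof.** Put $a=\eta\|F(x)\|_*$. By (4),

$$X:=x^+/a=JF(x)^{-1}d+z(x),\qquad z(x)\to0\ \text{ as }x\to0 .$$

The densities of $X$ are uniformly bounded and supported in a fixed ball. Along $x_j$, they converge to $w_V$ in $L^1$, and hence in $L^2$. Moreover,

$$\log\|F(x^+)\|_*-\log\|F(x)\|_*=\log\eta+\log\|F_a(X)\|_* .$$

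The function $\log\|F_a(y)\|_*$ stays within a constant of $\log\|y\|$, which is locally square integrable. This gives the first assertion. By dominated convergence, $\log\|F_a\|_*\to\log\|G\|_*$ in $L^2$ on the fixed ball. Since $JF(x^+)=JF_a(X)$, formula (7) follows from (6). □

**Lemma 2.2.** Let $\lambda_-$ and $\lambda_+$ be the lower and upper limits of $\Delta_h(x)$ as $x\to0$.

(a) Almost surely on the event $\{x_k\to0\}$, all limit points of $k^{-1}\log\|x_k\|$ lie in $[\lambda_-,\lambda_+]$.

(b) If $\lambda_->0$, then $P(x_k\to0)=0$ for every $x_0$.

(c) If $\lambda_+<0$, then $P(x_k\to0)\to1$ as $x_0\to0$.

**Proof.** Let $I_j$ indicate that $x_j$ lies in a fixed small ball around $0$. The martingale

$$M_k=\sum_{j<k}I_j\,[Y(x_{j+1})-Y(x_j)-\Delta_h(x_j)]$$

has increments bounded in $L^2$, so $M_k/k\to0$ almost surely. If $x_k\to0$, then eventually $I_j=1$. Since $Y(x)-\log\|x\|$ is bounded, (a) follows, and (b) follows from (a).

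For (c), choose a small $\delta$ such that $\Delta_h(x)\le\lambda_+/2$ for $\|x\|<\delta$. If $Z\le b$ with $b\ge0$, then

$$e^{\alpha Z}\le1+\alpha Z+\alpha^2e^{\alpha b}Z^2/2,\qquad\alpha>0 .$$

By Lemma 2.1, there are thus $\alpha>0$ and $\gamma<1$ with $Ee^{\alpha Y(x^+)}\le\gamma e^{\alpha Y(x)}$ on this ball. The process $\gamma^{-k}e^{\alpha Y(x_k)}$, stopped on leaving the ball, is a nonnegative supermartingale. The probability of leaving is therefore $O((\|x_0\|/\delta)^\alpha)$. On the complementary event, the supermartingale converges almost surely, which forces $x_k\to0$. □

## 3. Exact Convergence Rate

Write $\mathrm{KL}(p,q)=\int p\log(p/q)\,d\sigma\ge0$. The following identity underlies the rest of the paper.

**Lemma 3.1.** If $F$ is asymptotically conical or coherently oriented, then for all $V\in\mathcal M$,

$$n\Phi(V)=\mathrm{KL}(p_V,q)-\log m+\int\log|\det JG|\;p_V\,d\sigma-\log|\det V|. \tag{8}$$

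**Proof.** By the definitions,

$$\log\frac{p_V(u)}{q(u)}=n\log\frac{\|G(u)\|_*}{\|Vu\|_*}+\log m+\log|\det V|-\log|\det JG(u)| .$$

Integrate against $p_V$. □

The last two terms of (8) form the expected change of $\log|\det JG|$ in one step. They cancel along a run, leaving only the entropy and the multiplicity.

Suppose that $F$ is asymptotically conical. Consider the Markov chain on $\Sigma$ that moves from $u$ to a point with density $p_{JG(u)}$. These densities lie between positive constants. By the Doeblin theorem, the chain has a unique invariant probability $\pi$, whose density lies between the same constants. Define

$$H=\int\mathrm{KL}(p_{JG(u)},q)\,d\pi(u),\qquad \Lambda=\int\Phi(JG(u))\,d\pi(u).$$

Neither number depends on $\eta$ or $\psi$.

**Theorem 3.1.** Exact Rate. Suppose that $F$ is asymptotically conical at $x^*$. Then $n\Lambda=H-\log m$. With $\rho=\eta\beta e^{\Lambda}$, the following statements hold for Algorithm 2.1:

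(a) almost surely on the event $\{x_k\to x^*\}$, we have $\|x_k-x^*\|^{1/k}\to\rho$;

(b) if $\rho<1$, the probability of this event tends to one as $x_0\to x^*$;

(c) if $\rho>1$, this event has probability zero for every $x_0$.

**Proof.** Put $V=JG(u)$ in (8) and integrate with respect to $\pi$. The determinant terms cancel by invariance, giving $n\Lambda=H-\log m$.

For $f$ continuous on $\mathcal M$, define the continuous function

$$(Pf)(V)=\int f(JG(u))\,p_V(u)\,d\sigma(u).$$

Since the $p_V$ have a common positive lower bound, $P$ contracts the oscillation of $f$ by a fixed factor. It also preserves $\int f(JG)\,d\pi$. Hence

$$h=\sum_{j\ge0}P^j(\Phi-\Lambda)$$

converges uniformly, and $h-Ph=\Phi-\Lambda$.

Because $JF_a\to JG$ in measure, the integral in (7) tends to $(Ph)(V)$. Therefore $\Delta_h(x_j)\to\log(\eta\beta)+\Lambda$. By the compactness of $\mathcal M$, every sequence tending to $0$ has a subsequence to which (7) applies. Thus $\lambda_-=\lambda_+=\log\rho$, and Lemma 2.2 gives (a)–(c). □

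If $F$ is $C^1$, then $H=0$, $m=1$, and $\rho=\eta\beta$. In general, the critical forcing term is $e^{-\Lambda}/\beta$.

**Remark 3.1.** In Ref. 8, $F$ is measured in the Euclidean norm while $d$ is drawn from a cube. Suppose that $\psi$ is any bounded density with bounded support that is bounded away from zero near the origin. Replacing $p_V$ by the density of the direction of $V^{-1}d$, the same proof gives (a)–(c) with

$$\rho=\eta\exp\int E\log\|G(JG(u)^{-1}d)\|_*\,d\pi(u).$$

Only the entropy form requires the law to match the norm.

The next bound requires Assumption 2.1 alone. It applies to $F(x)=\min[f(x),x]$ with $f\in C^1$ and $r$ degenerate indices.

**Proposition 3.1.** Let $\|\cdot\|_*$ be Euclidean, and suppose that all matrices in $WF(x^*)$ agree on a subspace $N$ of codimension $r$. Put

$$\bar\rho=\eta\beta\,(1+2\kappa\sqrt{r/n}).$$

Then $\limsup\|x_k-x^*\|^{1/k}\le\bar\rho$ almost surely on $\{x_k\to x^*\}$. If $\bar\rho<1$, the probability of this event tends to one as $x_0\to x^*$.

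**Proof.** Let $V\in WF(0)$ and $\theta\in\Sigma$. By (4), $G(V^{-1}\theta)=V'V^{-1}\theta$ for some $V'\in WF(0)$. If $\Pi$ is the orthogonal projection onto $(VN)^\perp$, it follows that

$$\|G(V^{-1}\theta)\|\le1+2\kappa\|\Pi\theta\| .$$

For uniform $\theta$, we have $E\|\Pi\theta\|^2=r/n$. The Jensen inequality gives $\Phi(V)\le\log(1+2\kappa\sqrt{r/n})$. Apply Lemmas 2.1 and 2.2 with $h=0$. □

## 4. Cost of Nondifferentiability

For a general semismooth mapping, $JF$ may oscillate at arbitrarily small scales, so Theorem 3.1 need not apply. A lower bound on the rate nevertheless survives. Define $\omega\ge0$ by

$$\omega^2=L^{-2}\min_{A}\int\|JG(u)-A\|^2\,d\sigma(u),$$

the minimum being taken over all matrices $A$. Thus $\omega=0$ exactly when $G$ is linear, that is, when $F$ is differentiable at $x^*$.

**Theorem 4.1.** Suppose that $F$ is coherently oriented at $x^*$. There are constants $c,c'>0$, depending only on $n$, $\kappa$, and $\|\cdot\|_*$, with the following properties.

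(a) Almost surely on $\{x_k\to x^*\}$,

$$\liminf_{k\to\infty}\|x_k-x^*\|^{1/k}\ge\eta\beta\,m^{-1/n}e^{c\omega^2}. \tag{9}$$

If the right side exceeds one, this event has probability zero.

(b) If $F$ is also asymptotically conical, then $c\omega^2\le H/n\le c'\omega^2$.

When $F$ is one-to-one near $x^*$, we have $m=1$. Then (9) says that nondifferentiability always slows the method.

The proof needs two lemmas and some normalizations. A linear change of coordinates in the range, applied to $F$, $d$, and the norm, leaves the iterates unchanged. We use one to make $\int_Kyy^Tdy$ a multiple of $I$. This alters $\kappa$ and $\omega$ by factors controlled by the norm. Next, we scale $F$ so that $L=1$, and we reflect the domain if necessary so that the determinants are positive.

Let $\mathcal M^+=\{V\in\mathcal M:\det V>0\}$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $n$, $\kappa$, and the norm. For $\det A>0$, set

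$$S_A=A^TA/(\det A)^{2/n},\qquad \Gamma(A)=\|A\|_F^n-n^{n/2}\det A .$$

If $s_i$ are the eigenvalues of $S_A$, then $\prod s_i=1$ and

$$\Gamma(A)=\det A\,[(\operatorname{tr}S_A)^{n/2}-n^{n/2}],\qquad \operatorname{tr}S_A-n=\sum_i(s_i-1-\log s_i).$$

All matrices $A$ used below lie in a compact subset of $\{\det A>0\}$ determined by $n$ and $\kappa$. For these,

$$\Gamma(A)\asymp\|S_A-I\|^2. \tag{10}$$

**Lemma 4.1.** There are $V_0\in\mathcal M^+$ and $c_1\gtrsim1$ such that

$$\mathrm{KL}(p_V,q)\ge c_1\Gamma(VV_0^{-1}),\qquad\forall V\in\mathcal M^+ .$$

**Proof.** Let $V_0$ minimize $\|p_V-q\|_{L^1}$ over $\mathcal M^+$. The Pinsker and triangle inequalities give

$$\mathrm{KL}(p_V,q)\ge\tfrac12\|p_V-q\|_{L^1}^2\ge\tfrac18\|p_V-p_{V_0}\|_{L^1}^2 .$$

The convex body $(\det V)^{1/n}V^{-1}K$ has radial function $(p_V/c_K)^{1/n}$. Compute its matrix of second moments once in polar coordinates and once by a linear substitution. This gives

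$$S_V^{-1}=c_0\int uu^T\,p_V(u)^{(n+2)/n}\,d\sigma(u),$$

with $c_0$ depending only on $K$. Hence $\|S_V-S_{V_0}\|\lesssim\|p_V-p_{V_0}\|_{L^1}$. Finally,

$$S_{VV_0^{-1}}-I=(\det V_0)^{2/n}\,V_0^{-T}(S_V-S_{V_0})V_0^{-1},$$

and (10) applies. □

For the second lemma, we use Theorem 3.1 of Ref. 12. It states that, for every $v\in W^{1,2}(B_n,R^n)$, there is $R\in SO(n)$ with

$$\|Jv-R\|_{L^2}\le C_n\|\operatorname{dist}(Jv,SO(n))\|_{L^2}. \tag{11}$$

**Lemma 4.2.** For every $V_0\in\mathcal M^+$,

$$\omega^2\lesssim\int\Gamma(JG(u)V_0^{-1})\,d\sigma(u).$$

**Proof.** Put $v(y)=G(V_0^{-1}y)$, and let

$$A(y)=Jv(y),\qquad \ell=(\det A)^{1/n},\qquad \epsilon^2=\int\|S_{A(y)}-I\|^2d\sigma(y).$$

For a nonnegative function that is constant along rays, composition with $V_0^{\pm1}$ changes the integral over $\Sigma$ by a bounded factor. By (10), it therefore suffices to prove $\omega\lesssim\epsilon$.

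Let $g=\|v\|^2$. Since $v(y)=A(y)y$, for almost every $y\in\Sigma$ we have

$$g(y)=\ell^2y^TS_Ay,\qquad\nabla g(y)=2\ell^2S_Ay .$$

Thus $g-\ell^2$ and the tangential gradient of $g$ both have $L^2(\sigma)$ norm $\lesssim\epsilon$. Since $n\ge2$, the Poincaré inequality holds on $\Sigma$. With $\ell_0^2=\int g\,d\sigma$, it gives $\|\ell-\ell_0\|_{L^2}\lesssim\epsilon$.

By the polar decomposition, $A\in\ell\,SO(n)\,S_A^{1/2}$. Hence $\operatorname{dist}(A,\ell_0SO(n))$ has $L^2$ norm $\lesssim\epsilon$ on $\Sigma$, and by homogeneity also on $B_n$. Applying (11) to $v/\ell_0$, we obtain $\|A-\ell_0R\|_{L^2}\lesssim\epsilon$ for some rotation $R$. Therefore $JG$ is within $\lesssim\epsilon$ of the constant matrix $\ell_0RV_0$ in $L^2(\sigma)$. □

**Proof of Theorem 4.1.** (a) With $V_0$ and $c_1$ from Lemma 4.1, define

$$h(V)=[c_1\Gamma(VV_0^{-1})-\log\det V]/n,\qquad\det V>0 .$$

Its values at matrices of negative determinant play no role. This $h$ is a convex $C^1$ function of the pair $(V,\det V)$. Apply the tangent plane inequality at $(JG(y),\det JG(y))$. The linear terms have bounded coefficients, so their integrals against $w_V$ tend to zero by (5). Hence

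$$\liminf_{a\downarrow0}\int h(JF_a)\,w_V\,dy\ge\int h(JG)\,p_V\,d\sigma .$$

Insert this inequality and (8) into (7). The logarithms of the determinants cancel, leaving

$$n\liminf_j\Delta_h(x_j)\ge n\log(\eta\beta)-\log m+\big[\mathrm{KL}(p_V,q)-c_1\Gamma(VV_0^{-1})\big]+c_1\int\Gamma(JG\,V_0^{-1})\,p_V\,d\sigma .$$

The bracket is nonnegative by Lemma 4.1. The last term is $\gtrsim\omega^2$, by Lemma 4.2 and the lower bound on $p_V$. Thus

$$\lambda_-\ge\log(\eta\beta)-(\log m)/n+c\omega^2, \tag{12}$$

with $c$ independent of $\eta$ and $\psi$. Lemma 2.2 proves (a).

(b) Now $JG\in\mathcal M^+$ almost everywhere. The lower bound follows from Lemmas 4.1 and 4.2 and the lower bound on the density of $\pi$.

For the upper bound, note that $mq(u)=p_{JG(u)}(u)$. Therefore

$$\|p_V-mq\|_{L^2}\lesssim\|V-JG\|_{L^2},\qquad|1-m|\le\|p_V-mq\|_{L^2}.$$

It follows that

$$\mathrm{KL}(p_V,q)\le\int(p_V-q)^2/q\;d\sigma\lesssim\|V-JG\|_{L^2}^2 .$$

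Put $V=JG(u)$ and integrate with respect to $\pi$. □

## 5. Admissible Forcing Terms

We return to the deterministic condition (2). An *$\eta$-cycle* is a finite list of points of $D_F\setminus\{x^*\}$ in which each point is an $\eta$-successor of the preceding one, and the first is an $\eta$-successor of the last. Repeating the list gives an inexact Newton sequence that does not converge to $x^*$.

**Theorem 5.1.** Converse of the Dembo–Eisenstat–Steihaug Theorem. Suppose that $F$ is one-to-one near $x^*$.

(a) Assume that $A=JF(x^*)$ exists and that

$$\|AV^{-1}\|_*\le1,\qquad\forall V\in WF(x^*). \tag{13}$$

If $\eta<t<1$ and $x\in D_F$ is close enough to $x^*$, then every $\eta$-successor $y$ of $x$ satisfies

$$\|A(y-x^*)\|_*\le t\|A(x-x^*)\|_* .$$

(b) In every other case, there is $\eta<1$ such that each neighborhood of $x^*$ contains an $\eta$-cycle.

(c) If $F$ is not differentiable at $x^*$, then (b) holds for every $\eta\in(e^{-c\omega^2},1)$, with $c$ as in Theorem 4.1. Moreover, an $\eta$-cycle passes through every point of $D_F\setminus\{x^*\}$ close enough to $x^*$.

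**Proof.** By (4), an $\eta$-successor $y$ of $x$ has the form

$$y=JF(x)^{-1}r+o(\|x\|),\qquad\|r\|_*\le\eta\|F(x)\|_* .$$

In case (a), $F(x)=Ax+o(\|x\|)$ and $\|A\,JF(x)^{-1}\|_*\le1+o(1)$. This proves (a).

Next, fix $\eta\in(0,1)$. By (4), there is $R>1$ with the following two properties for all $x\in D_F$ near $0$:

- every $\eta$-successor $y$ of $x$ satisfies $\|y\|\le R\|x\|$;
- every $y\in D_F$ with $\|y\|\le\|x\|/R$ is an $\eta$-successor of $x$.

Suppose that a chain of successors starts at a small $x_0\ne0$ and reaches norm at least $R\|x_0\|$. Stop it at the first such point. It can then return to $x_0$, which gives an $\eta$-cycle in the ball of radius $R^2\|x_0\|$.

*Nondifferentiable case.* Here $\omega>0$ and $m=1$. Let $e^{-c\omega^2}<\eta<1$. Take $d$ uniform on a shell $1-\epsilon\le\|d\|_*\le1$, thin enough that $\eta\beta e^{c\omega^2}>1$. By (12), there is $\lambda>0$ such that $\Delta_h(x)\ge\lambda$ for all $x\in D_F\setminus\{0\}$ near $0$.

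Each such $x$ therefore has an $\eta$-successor $y\neq0$ with $Y(y)\ge Y(x)+\lambda$. Since $Y(x)-\log\|x\|$ is bounded, repeating this choice reaches norm $R\|x_0\|$ after a bounded number of steps. This proves (c).

*Differentiable case.* Suppose that (13) fails. Replacing $F$ by $F\circ A^{-1}$, we may assume that $A=I$. The determinants near $0$ are then positive. Choose $V\in WF(0)$ and $b$ with $1<b<\|V^{-1}\|_*$. Choose $\mu>1$ so close to one that $\mu^5b<\|V^{-1}\|_*$ and

$$U\in\mathcal M,\quad\|U^{-1}\|_*\le\mu^4,\quad0<\det U\le\mu\quad\Longrightarrow\quad\|U\|_*\le b. \tag{14}$$

This is possible by compactness. Indeed, for $\mu=1$, the hypotheses give $U^{-1}K\subset K$ and $\operatorname{vol}(U^{-1}K)\ge\operatorname{vol}K$, so that $\|U\|_*=1$.

Set $\eta=1/\mu$. For $x\in D_F\setminus\{0\}$ near $0$, we claim the following:

(i) every $y\in D_F$ with $\|JF(x)y\|_*\le\mu^{-2}\|x\|_*$ is an $\eta$-successor of $x$;

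(ii) some $\eta$-successor $y$ satisfies $\|y\|_*\ge\mu^{-3}\|JF(x)^{-1}\|_*\|x\|_*$ and $\det JF(y)\le\mu$.

Claim (i) follows from (4). For (ii), consider the points satisfying the inequality in (i) and the first inequality in (ii). They contain a ball whose radius is a fixed multiple of $\|x\|$ and whose center has norm $O(\|x\|)$. After division by $\|x\|$, the indicator functions of these balls lie in a compact subset of $L^1$. By (5), the mean of $\det JF$ over the ball therefore tends to one as $x\to0$. Some $y\in D_F$ in the ball thus has $\det JF(y)\le\mu$.

There are points $x_0\ne0$ in $D_F$, arbitrarily near $0$, with $\|JF(x_0)^{-1}\|_*\ge\mu^5b$. Applying (ii) gives $x_1$ with $\|x_1\|_*\ge\mu^2b\|x_0\|_*$. At each $x_k$ with $k\ge1$, there are two possibilities.

If $\|JF(x_k)^{-1}\|_*>\mu^4$, apply (ii) again. This gives $\|x_{k+1}\|_*\ge\mu\|x_k\|_*$.

Otherwise, (14) gives

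$$\|JF(x_k)x_0\|_*\le b\|x_0\|_*\le\mu^{-2}\|x_k\|_* ,$$

and $x_0$ is an $\eta$-successor of $x_k$ by (i).

The chain therefore either closes or reaches norm $R\|x_0\|$. In both cases, (b) follows. □

**Remark 5.1.** The norm is arbitrary. For mappings that are one-to-one near $x^*$, no fixed choice of residual norm restores the range $\eta<1$ at a nondifferentiable solution. The restriction $n\ge2$ is necessary: for $n=1$, (4) gives $|y|\le(\eta+o(1))|x|$ for every $\eta$-successor.

## 6. Test Examples

The examples are treated analytically. The norm is Euclidean, $d$ is uniform in the unit ball, and $\theta$ is uniform on $\Sigma$. Thus

$$\rho=\eta e^{\Lambda-1/n},\qquad\Phi(V)=E\log\|G(V^{-1}\theta)\| .$$

In the first two examples, we also use a test for cycles. Let $u_1,u_2$ be interior to cones on which $G$ equals $V_1,V_2$, and suppose that

$$\|V_1u_2\|\,\|V_2u_1\|<\eta^2\|V_1u_1\|\,\|V_2u_2\|. \tag{15}$$

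Rescale $u_2$ so that $\|V_1u_2\|<\eta\|V_1u_1\|$ and $\|V_2u_1\|<\eta\|V_2u_2\|$. Then $x^*+au_1$ and $x^*+au_2$ form an $\eta$-cycle for small $a>0$.

**Example 6.1.** The first problem of Ref. 8, taken from Ref. 4, has $F_i=c_1g_i$ where $g_i\ge0$ and $F_i=c_2g_i$ elsewhere. Here $g$ is smooth, $A=Jg(x^*)$ is nonsingular, and $c_1c_2\ne0$. Put $\tau=\max\{|c_1/c_2|,|c_2/c_1|\}$.

The pieces of $G$ are the matrices $DA$, with $D$ diagonal. From the piece $DA$, the next piece is determined by the signs of $D^{-1}\theta$. These signs are uniform and independent of $D$ and of the $|\theta_i|$. Hence

$$\Lambda=\tfrac12E\log\sum_i\zeta_i^2\theta_i^2,$$

where the $\zeta_i$ are independent of each other and of $\theta$, and equal $\tau,1,1/\tau$ with probabilities $\frac14,\frac12,\frac14$.

By strict concavity of the logarithm, $\Lambda>0$ unless $\tau=1$. The experiments in Ref. 8 all use $c_1=-c_2$, for which the kinks cost nothing. As $n\to\infty$, the sum concentrates at $E\zeta_1^2$, so that

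$$\rho\to\eta\,(\tau+1/\tau)/2 .$$

For $c_1=4$, $c_2=1$, and $\eta=0.5$, the limit is $17/16$. For large $n$, Algorithm 2.1 then almost surely fails to converge to $x^*$, although the exact Newton step does not depend on $c_1$ and $c_2$.

For arbitrary residuals, the threshold is $1/\tau$. Indeed, each step multiplies $\|F\|$ by at most $\eta\tau+o(1)$. If $\eta\tau>1$, take $Au_1$ and $Au_2$ close to two different coordinate axes, each with the larger slope in its own coordinate and the smaller slope in the other. Then (15) holds. The loss is thus of first order in $\tau-1$ in the worst case, and of second order for random residuals.

**Example 6.2.** The second problem of Ref. 8 is $\min[f(x),x]=0$ in $R^4$, with the degenerate solution $(\sqrt6/2,0,0,1/2)^T$. There, $G$ has two pieces on complementary halfspaces. The matrix $V_1$ has rows $\nabla f_1,e_2,e_3,\nabla f_4$, and $V_2$ has $\nabla f_3$ in place of $e_3$. At the solution,

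$$\nabla f_3=(\sqrt6/2)e_2-4e_3+3\nabla f_4 .$$

Thus $B=V_2V_1^{-1}$ is the identity with its third row replaced by $(0,\sqrt6/2,-4,3)$. Since $p_V$ is even, each halfspace has probability $1/2$, and

$$\Lambda=\tfrac14E\big[\log\|B\theta\|+\log\|B^{-1}\theta\|\big]\le\tfrac18\log\frac{\|B\|_F^2\|B^{-1}\|_F^2}{16}=\tfrac18\log\frac{29.5\times3.71875}{16}<\tfrac14 .$$

Hence $\rho<\eta$, and every $\eta\le1$ is admissible for Algorithm 2.1. In contrast, (15) gives cycles arbitrarily near the solution as soon as

$$\eta>(\|B\|\,\|B^{-1}\|)^{-1/2}=4/(\sqrt{35.5}+\sqrt{19.5})\approx0.386 .$$

**Example 6.3.** In the complex plane, let $F(re^{i\phi})=re^{ij\phi}$, with an integer $j\ge2$. This mapping is coherently oriented with $m=j$, and it is not differentiable at $0$. Its Jacobians have singular values $1$ and $j$, and $\|F(x)\|=\|x\|$.

Every $\eta$-successor satisfies $\|y\|\le\eta\|x\|$, and

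$$\Lambda=\log[(1+1/j)/2]<0 .$$

Here the method is faster than for a smooth equation. Thus Theorem 5.1 fails without injectivity, and the factor $m^{-1/n}$ cannot be dropped from (9).

**Example 6.4.** For $\gamma>-1$, let

$$F(x)=\big(x_1,\ x_2+\gamma\min[\max(x_2,0),\,x_1^2]\big)^T .$$

This mapping is one-to-one and piecewise $C^1$, with $JF(0)=I$ and $WF(0)=\{I,\operatorname{diag}(1,1+\gamma)\}$. Theorem 3.1 gives the smooth rate for every $\gamma$. By Theorem 5.1, however, all $\eta<1$ are admissible for arbitrary residuals if and only if $\gamma\ge0$. Condition (13) therefore lies strictly between differentiability and continuity of the Jacobian at the solution.
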